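# On the Scaling Laws of Architecture & Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Given more and more data, does gradient descent stay ahead of a network drawn at random from those that fit the training set?

*At infinite width, it can fall behind by a power of the sample size.*

This paper determines the learning curves of infinitely wide relu networks on noiseless classification tasks of intrinsic dimension $d\ge5$. When the decision boundary has Hölder smoothness $1<\sigma<d/2+1$, a draw from the neural network–Gaussian process (NNGP) posterior has test error $O(n^{-\sigma/(\sigma+d-1)})$. This is the minimax rate. One fixed prior attains it for all these $\sigma$, without tuning and without logarithmic factors. On every infinitely smooth boundary the posterior has error $\Theta(n^{-(d+2)/(3d)})$, and the PAC-Bayes volume bound is tight up to a constant. Imposing a margin does not improve this rate. Gradient descent on all layers of the linearised network is strictly slower: its error is $\Theta(n^{-d/(3d-2)})$ under logistic loss and $\Omega(n^{-1/d})$ under square loss.

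## 1 Introduction

Bernstein & Yue (2021) separate two sources of generalisation. They measure the bias of *architecture* by the average error of all infinitely wide networks that fit the training set. They measure the bias of *gradient descent* by how far training improves on that average. In their experiments, large margin solutions beat both the average and its PAC-Bayes bound, and they call for a function space theory of this advantage.

Such a theory must compare the errors themselves, since a gap between two upper bounds does not rank two learners. This paper proves matching upper and lower bounds in the classical setting where a smooth surface separates the classes.

For a surface of smoothness $\sigma$, the best worst-case error available to any learner is $n^{-\beta(\sigma)}$, where

$$\beta(\sigma):=\frac{\sigma}{\sigma+d-1}.$$

Each learner below turns out to have a *ceiling*. It attains the optimal exponent for $\sigma$ up to the ceiling, and gains nothing from further smoothness.

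| Learner | Ceiling | Error on a smooth boundary |
|---|---|---|
| typical solution (NNGP posterior) | $d/2+1$ | $n^{-(d+2)/(3d)}$ |
| logistic loss, last layer trained | $d/2+1$ | $n^{-(d+2)/(3d)}$ |
| logistic loss, all layers trained (linearised) | $d/2$ | $n^{-d/(3d-2)}$ |
| square loss, in either case | $1$ | $n^{-1/d}$ |

The first three rates are exact up to constants. The last is a lower bound at every label scale, and is attained up to $\ln^2n$ in the limit of large labels. The contributions are arranged as follows:

Section 3 &nbsp; *Implicit Bias of Architecture.* Typical solutions are minimax optimal and adapt to unknown smoothness (Theorem 1). Below their ceiling, no training procedure can improve their worst-case error by more than a constant.

Section 4 &nbsp; *Tightness of the Bound.* On every smooth task, the log volume of solutions and the average error are both determined up to constants (Theorem 2).

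Section 5 &nbsp; *Implicit Bias of Gradient Descent.* The learning curve of the max-margin classifier is determined (Theorem 3). No margin threshold improves the posterior's rate (Theorem 4), and regressing to the labels makes it polynomially worse (Theorem 5).

## 2 Related Work

**Typical solutions** &nbsp; Valle-Pérez et al. (2019) bound the error of the NNGP posterior by the log volume of solutions. Valle-Pérez & Louis (2020) argue that this bound is tight when the learning curve is assumed to follow a power law. Here the power law is derived. At finite width, Buzaglo et al. (2024) and Madhow & Wang (2026) prove upper bounds for random interpolators with a narrow teacher. Random solutions have also been analysed in matrix factorisation (Alexander et al., 2025) and linear classification (Chen & El Alaoui, 2026). Pakman et al. (2026) find experimentally that the advantage of gradient descent shrinks as the dataset grows.

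**Learning curves of kernel classifiers** &nbsp; The closest work is by Paccolat et al. (2021). Using scaling arguments for flat and spherical boundaries, they predict the max-margin exponent $(d-1+\xi)/(3d-3+\xi)$ for kernels with a cusp of order $\xi\in(0,2)$. Theorem 3 proves this formula for arbitrary smooth boundaries, at $\xi=1$ and also at $\xi=3$. The sharp distribution-free margin bound (Hanneke & Kontorovich, 2026) does not suffice: with the margin estimate below, it gives only $n^{-(d-4)/(3d)}$ for the NNGP kernel. Tomasini et al. (2022) study the squared error of kernel regression on discontinuous labels. The proofs here borrow bump constructions from Rakhlin & Zhai (2019) and Buchholz (2022), and the leave-one-out use of dual weights from Vapnik & Chapelle (2000).

**Nonparametric statistics** &nbsp; The minimax exponent $\beta(\sigma)$ is classical (Korostelev & Tsybakov, 1993). Bounding Gaussian prior mass by a shift and a small ball follows van der Vaart & van Zanten (2008). Deriving posterior lower bounds from prior mass follows Castillo (2008). In noisy regression, those papers show that a fixed Gaussian prior of finite smoothness is optimal only for the matching smoothness. Szabó et al. (2013) obtain adaptation over a range by fitting the scale of the prior. Theorem 1 shows that conditioning on signs achieves such adaptation by itself.

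## 3 Implicit Bias of Architecture

### 3.1 Preliminary notation

The architecture is the relu multilayer perceptron of Bernstein & Yue (2021), with $L\ge3$ layers, Gaussian weights and infinite width. Inputs lie on a sphere of any dimension. The data occupy a smoothly embedded copy of $\Omega=[0,1]^d$ in that sphere, and inputs are identified with points of $\Omega$. Throughout, $d\ge5$.

Let $\Sigma$ be the NNGP kernel and $\Theta$ the neural tangent kernel (Jacot et al., 2018). Let $\|\cdot\|$ be the reproducing kernel Hilbert space norm of the kernel under discussion. Define

$$\nu=\tfrac32,\quad s=\tfrac d2+1\quad\text{for }\Sigma;\qquad\qquad \nu=\tfrac12,\quad s=\tfrac d2\quad\text{for }\Theta.$$

For $\sigma>1$, a data distribution $D$ belongs to the class $\mathcal C(\sigma,B)$ if:

- the input $x$ has a density on $\Omega$ between $1/B$ and $B$;
- the label is $y=\operatorname{sign}g(x)$, where $g:\mathbb R^d\to\mathbb R$ has Hölder norm $\|g\|_{C^\sigma}\le B$ and satisfies $|g|+|\nabla g|\ge1/B$.

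A *smooth task* is such a distribution where $g$ has bounded derivatives of all orders and vanishes somewhere in the interior of $\Omega$.

The training set $S$ consists of $n$ iid pairs $(x_i,y_i)$. The population error is $\varepsilon_D(f):=\Pr[yf(x)\le0]$. With $\mathbb P$ denoting the NNGP prior, the solution space and its average error are

$$V_S:=\{f: y_if(x_i)>0\text{ for all }i\},\qquad \varepsilon_D(V_S):=\mathbb E_{f\sim\mathbb P}[\varepsilon_D(f)\mid f\in V_S].$$

Constants hidden by $\lesssim$ and $\asymp$ may depend on $d,L,\sigma,B$ and the embedding. For a smooth task they may also depend on the task. Write $X_n\gtrsim_P a_n$ if, for each $\eta>0$, there is $c>0$ such that $X_n\ge ca_n$ with probability at least $1-\eta$ for all large $n$. For nonnegative $X_n$, this implies $\mathbb EX_n\gtrsim a_n$.

### 3.2 Volume of solutions

The PAC-Bayesian theorem (Langford & Seeger, 2001; Valle-Pérez et al., 2019) states that, with probability at least $1-\delta$,

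$$(n-1)\,\varepsilon_D(V_S)\le\ln\frac1{\mathbb P[V_S]}+\ln\frac{2n}{\delta}.$$

Integrating over $\delta$ gives

$$(n-1)\,\mathbb E\,\varepsilon_D(V_S)\le\mathbb E\ln\frac1{\mathbb P[V_S]}+\ln(2n)+1.\tag{1}$$

**Theorem 1** (Typical solutions are minimax optimal). *Let $s=d/2+1$, let $\sigma>1$ differ from $s$, and put $\bar\sigma=\min(\sigma,s)$. Uniformly over $D\in\mathcal C(\sigma,B)$,*

$$\mathbb E\ln\frac1{\mathbb P[V_S]}\lesssim n^{1-\beta(\bar\sigma)},\qquad \mathbb E\,\varepsilon_D(V_S)\lesssim n^{-\beta(\bar\sigma)}.$$

*Conversely, if $B$ is large enough, every learner has worst-case expected error $\gtrsim n^{-\beta(\sigma)}$ on $\mathcal C(\sigma,B)$.*

All proofs are in Appendix A. The converse is the classical bound. At $\sigma=s$, the upper bounds here and in Theorem 3 hold with an extra factor $\ln^2n$.

For intuition, suppose the boundary is resolved at spacing $h$. This takes $k=h^{-(d-1)}$ cells and locates it to within $w=h^\sigma$. Suppressing the prior's fluctuations in these cells costs about $k$ nats and leaves noise of size $h^{3/2}$. To keep this noise from moving the boundary by more than $w$, the function needs slope $h^{3/2}/w$.

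Sign constraints allow any slope. A function of unit slope that follows the boundary has norm about $h^{\sigma-s}$ when $\sigma<s$. So the required slope costs $h^{3-2\sigma}h^{2\sigma-2s}=k$ nats, whatever the value of $\sigma$. Balancing $k$ against the $nw$ training points in the uncertain band gives the rate.

## 4 Tightness of the Bound

Theorem 1 stops improving at $\sigma=s$. The next result shows that the posterior itself stops improving there, even when the boundary is flat.

**Theorem 2** (Learning curve of the NNGP posterior). *On every smooth task, $\varepsilon_D(V_S)\gtrsim_P n^{-(d+2)/(3d)}$, and*

$$\mathbb E\,\varepsilon_D(V_S)\;\asymp\;\frac1n\,\mathbb E\ln\frac1{\mathbb P[V_S]}\;\asymp\;n^{-(d+2)/(3d)}.$$

So the PAC-Bayes bound, evaluated with the exact orthant probability, loses only a constant factor. The exponent exceeds $1/3$ however large $d$ is.

## 5 Implicit Bias of Gradient Descent

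Training the last layer gives a linear model with kernel $\Sigma$. Training all layers of the linearised network gives one with kernel $\Theta$.

### 5.1 Margin

Under logistic loss, gradient descent on a linear model converges in direction to the max-margin solution (Soudry et al., 2018):

$$f_S:=\operatorname{argmin}\{\|f\|: y_if(x_i)\ge1\text{ for all }i\}.$$

**Theorem 3** (Learning curve of the max-margin classifier). *Take either kernel, with its value of $s$. For $\sigma>1$ different from $s$, uniformly over $\mathcal C(\sigma,B)$,*

$$\mathbb E\,\varepsilon_D(f_S)\lesssim n^{-\beta(\min(\sigma,s))}.$$

*On every smooth task, $\varepsilon_D(f_S)\gtrsim_P n^{-\beta(s)}$.*

The lower bound arises because some training points lie very close to the true boundary. Giving them a margin pushes the learned boundary across the true one.

Between typical and max-margin solutions lie the sets $V_S^\alpha:=\{f:y_if(x_i)>\alpha\text{ for all }i\}$. Their average errors are defined as for $V_S$.

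**Theorem 4** (No margin improves the rate). *On every smooth task,*

$$\inf_{\alpha\ge0}\varepsilon_D(V_S^\alpha)\gtrsim_P n^{-(d+2)/(3d)}.$$

### 5.2 The label ray

Bernstein & Yue (2021) control margin by requiring $f(x_i)=\alpha y_i$, which they call the *label ray*. Let $f_\circ$ be the minimum norm interpolant of the labels. The NNGP conditioned on the label ray has the form

$$f_\alpha=\alpha f_\circ+\zeta,\tag{2}$$

where, given $S$, each $\zeta(x)$ is symmetrically distributed. Gradient descent on square loss with targets $\alpha y_i$, from a random initialisation, also converges to a function of this form for either kernel (Lee et al., 2019).

**Theorem 5** (The label ray suffers the curse of dimension). *For either kernel, on every smooth task,*

$$\inf_{\alpha\ge0}\mathbb E_\zeta\,\varepsilon_D(f_\alpha)\ \ge\ \tfrac12\varepsilon_D(f_\circ)\ \gtrsim_P\ n^{-1/d}.$$

*Moreover, $\mathbb E\,\varepsilon_D(f_\circ)\lesssim n^{-1/d}\ln^2n$ uniformly over $\mathcal C(\sigma,B)$.*

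By Theorem 2, square loss therefore loses a factor of order at least $n^{(d-1)/(3d)}$ against a typical solution. In particular, its error eventually exceeds the PAC-Bayes volume bound.

## 6 Discussion and Conclusion

In this setting, architecture alone supplies the optimal exponent over a whole range of smoothness. Maximising the last layer's margin matches that exponent. Training all layers of the linearised network lowers the ceiling by one, and square loss lowers it to one.

These results do not contradict the experiments of Bernstein & Yue (2021), which concern finite samples. The constants here may grow rapidly with $d$, and margin may still buy a constant factor. The theorems also do not cover feature learning, label noise or early stopping. The assumption $d\ge5$ controls close pairs of training points and the sum over scales in Lemma 5.

Two questions stand out. Which of the first two rows of the table has the better constant? And can gradient descent with feature learning raise the ceiling above $d/2+1$?

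## Appendix A Proofs

Put $\tau=d/2+\nu$. Then $s=\tau-1/2$ and $2s=d-1+2\nu$. Since $d\ge5$, both kernels satisfy $d-1>2\nu$, or equivalently $s>2\nu$. With $\bar\sigma=\min(\sigma,s)$, fix the scales

$$h=2^{-J}\asymp n^{-1/(\bar\sigma+d-1)},\qquad w=h^{\bar\sigma}\asymp n^{-\beta(\bar\sigma)},\qquad k=h^{-(d-1)}\asymp nw.$$

For a smooth task take $\bar\sigma=s$, so that $w=h^\nu/\sqrt k$. The Gaussian inequalities and wavelet facts used below can be found in Giné & Nickl (2016).

### A.1 Function space tools

**Lemma 1** (The two function spaces). *On $\Omega$, the norm $\|\cdot\|$ is equivalent to the norm of the Sobolev space $H^\tau(\Omega)$.*

*Proof.* Bietti & Bach (2021) show that, for $L\ge3$ and a sphere in $\mathbb R^{d_0}$, the eigenvalues of $\Sigma$ and $\Theta$ on harmonics of large degree $q$ have order $q^{-d_0-2}$ and $q^{-d_0}$ respectively.

No eigenvalue vanishes. Indeed, the arccosine map has nonnegative Taylor coefficients, which are positive at order one and at all even orders. Composing it at least twice makes every coefficient positive, and $\Theta\succeq\Sigma$.

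The Hilbert space on the sphere is therefore $H^{(d_0-1)/2+\nu}$. Restricting a kernel gives the space of restrictions with the quotient norm. By the trace theorem, this is $H^{d/2+\nu}(\Omega)$. □

Four standard facts will be used.

**(T1) Bands.** The set $\{|g|\le t\}$ meets a ball of radius $u\lesssim1$ in volume $\lesssim u^{d-1}t$. For small $t$, this holds because some fixed directional derivative of $g$ is bounded below near each point of the band. For larger $t$ it is trivial.

**(T2) Functions varying in a band.** Suppose $r\le1$, $|\partial^av|\lesssim r^{-|a|}$ for $|a|\le\lceil\tau\rceil$, and $\nabla v=0$ outside $\{|g|\le Cr\}$. Then $\|v\|\lesssim r^{-\tau}r^{1/2}=r^{-s}$. This follows from (T1) at integer orders, and then by interpolation.

In particular, mollifying $\operatorname{sign}(g)\,\mathbb I[|g|\ge r/2]$ at a small multiple of $r$ gives a function $\varphi_r$ with

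$$0\le y\varphi_r\le1,\qquad \varphi_r=y\text{ on }\{|g|\ge r\},\qquad\|\varphi_r\|\lesssim r^{-s}.\tag{3}$$

**(T3) Bumps.** Fix a smooth $0\le\psi\le1$, supported in the open unit ball, with $\psi(0)=1$. If the open balls $B(x_i,r_i)$ are disjoint and $r_i\le1$, then

$$\Big\|\sum_ic_i\psi\big((\cdot-x_i)/r_i\big)\Big\|^2\lesssim\sum_ic_i^2r_i^{-2\nu}.$$

At integer orders the corresponding bound is scaling and disjointness. Interpolation gives the general case.

**(T4) Local polynomials.** Let $Q$ range over disjoint cubes of side $r\le1$. For $f\in H^\tau$, there are polynomials $P_Q$ of degree less than $\tau$ and numbers $e_Q$ with $\sum_Qe_Q^2\lesssim r^{2\nu}\|f\|^2$ such that, on $Q$, the remainder $E_Q=f-P_Q$ satisfies

$$|E_Q|\le e_Q,\qquad |E_Q(x)-E_Q(x')|\le e_Q\sqrt{|x-x'|/r},\qquad r^{-d}\!\int_Q|\nabla E_Q|^2\le e_Q^2/r^2.$$

To see this, rescale $Q$ to the unit cube. Apply the Bramble–Hilbert lemma (Dupont & Scott, 1980), which bounds the $H^\tau$ distance to these polynomials by the top-order seminorm. Then use $H^\tau\subset C^{1/2}\cap H^1$. Squared top-order seminorms are superadditive over disjoint cubes.

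**A chart for lower bounds.** A smooth task has smooth local coordinates $(z,t)\in[-2,2]^{d-1}\times[-2,2]$ in which $y=\operatorname{sign}t$ and $|g|\asymp|t|$. These change distances, densities and local Sobolev norms by bounded factors. All lower bounds on smooth tasks are proved in this chart, near $\Gamma:=[0,1]^{d-1}\times\{0\}$.

### A.2 Constructing solutions

**Lemma 2** (Norms of solutions). *For either kernel, $\mathbb E\|f_S\|^2\lesssim h^{-2s}$. Also, for $r\asymp n^{-1/d}$ there is an interpolant $F$ of the labels that equals $y$ outside $\{|g|\le Cr\}$ and satisfies $\mathbb E\|F\|^2\lesssim r^{-2s}$.*

*Proof.* Take a Littlewood–Paley decomposition $g=\sum_{j\ge0}g_j$, with $|\partial^ag_j|\lesssim2^{j(|a|-\sigma)}$. For a constant $M$, choose smooth cutoffs $0\le\chi_j\le1$ that equal one on $\{|g|\le M2^{-j}\}$, vanish outside $\{|g|\le(M+1)2^{-j}\}$ and satisfy $|\partial^a\chi_j|\lesssim2^{j|a|}$. Put $G=\sum_{j\le J}g_j\chi_j$.

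Since $\sigma>1$, a large enough $M$ gives

$$|G-g|\le C\!\!\sum_{j:\,M2^{-j}<|g|}\!\!2^{-j}+Ch^\sigma\le\tfrac12|g|+C_1w.$$

By (T2), $\|G\|\lesssim\sum_{j\le J}2^{j(s-\sigma)}\lesssim wh^{-s}$. At $\sigma=s$ this sum has an extra factor $\ln n$, which is the only change needed for that case. Hence

$$yG/w\ge\frac{|g|}{2w}-C_1,\qquad\|G/w\|\lesssim h^{-s}.$$

Let $I=\{i:|g(x_i)|\le4(C_1+1)w\}$. For $i\in I$, let $r_i$ be the smaller of $h$ and half the distance to the nearest other point indexed by $I$. Consider

$$G/w+(C_1+1)\sum_{i\in I}y_i\,\psi\big((\cdot-x_i)/r_i\big).$$

The bumps have disjoint supports. For $i\in I$, the margin is at least $-C_1+(C_1+1)=1$. For $i\notin I$, it is at least $(C_1+2)-(C_1+1)=1$.

By (T1), $\Pr[i\in I]\lesssim w$. Given $x_i$ in the band, $\Pr[r_i<u]\lesssim nwu^{d-1}\asymp(u/h)^{d-1}$ for $u\le h$. Since $d-1>2\nu$, integration gives

$$\mathbb E\sum_{i\in I}r_i^{-2\nu}\lesssim nw\,h^{-2\nu}\asymp h^{-2s}.$$

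The first claim now follows from (T3).

For the second, redefine $r_i$ as the smaller of $r$ and half the distance to the nearest other training point. Set

$$F=\varphi_r+\sum_{i:\,|g(x_i)|<r}\big(y_i-\varphi_r(x_i)\big)\,\psi\big((\cdot-x_i)/r_i\big).$$

Now $\Pr[r_i<u\mid x_i]\lesssim(u/r)^d$, so $\mathbb E\|F\|^2\lesssim r^{-2s}+nr\cdot r^{-2\nu}\asymp r^{-2s}$. □

### A.3 Volume of solutions

In this subsection and the next, $\nu=3/2$. Take compactly supported wavelets of regularity above $\tau$, normalised in supremum norm, with the scaling functions included at level zero. Keep those whose supports meet $\Omega$, and define

$$\tilde f=\sum_{j\ge0}2^{-j\nu}\sum_m\xi_{jm}\psi_{jm},\qquad\xi_{jm}\text{ iid }\mathcal N(0,1).$$

At level $j$, the supports have diameter $\lesssim2^{-j}$ and bounded overlap. The Hilbert space of $\tilde f$ is $H^\tau(\Omega)$, up to equivalence of norms. By Lemma 1, the covariance of some constant multiple $C\tilde f$ dominates $\Sigma$. Anderson's inequality then shows that each closed symmetric convex set is at least as likely under $\mathbb P$ as under $C\tilde f$.

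**Lemma 3** (A tube that narrows at the boundary). *Let $T(x)=\max(h,|g(x)|)$. For some constant $C_0$, the set $A=\{f:|f|\le C_0T^\nu\text{ on }\Omega\}$ satisfies $\mathbb P[A]\ge e^{-Ck}$.*

*Proof.* Let $T_{jm}$ be the minimum of $T$ on the support of $\psi_{jm}$. Consider the event

$$|\xi_{jm}|\le\min\{2^jT_{jm},\,(2^jT_{jm})^2\}\quad\text{for all }j,m.$$

On this event, bounded overlap gives

$$|\tilde f(x)|\lesssim T(x)^{3/2}\sum_j\min\{(2^jT(x))^{-1/2},(2^jT(x))^{1/2}\}\lesssim T(x)^{3/2}.$$

For each integer $i\le J$, consider the wavelets at level $j=i+l$ with $2^{-i}\le T_{jm}<2^{1-i}$. By (T1), their number is

$$\lesssim2^{jd}(2^{-i}+2^{-j})=2^{i(d-1)}\big(2^{ld}+2^{l(d-1)}\big).$$

By independence, minus the log probability of the event is at most a constant times

$$\sum_{i\le J}2^{i(d-1)}\sum_{l\in\mathbb Z}\big(2^{ld}+2^{l(d-1)}\big)\ln\frac1{\Pr[|\xi|\le\min(2^l,4^l)]}.$$

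The logarithm is $O(|l|)$ as $l\to-\infty$ and decays doubly exponentially as $l\to\infty$. So the inner sum is a finite constant, and the total is $\lesssim k$. □

*Proof of Theorem 1.* Set

$$U=C'\Big(h^\nu f_S+\sum_{j=0}^J2^{-j\nu}\varphi_{2^{-j}}\Big).$$

Every summand has nonnegative margin at every training point. The first has margin at least $h^\nu$. If $|g(x_i)|\ge h$, the first $j$ with $2^{-j}\le|g(x_i)|$ contributes $\gtrsim|g(x_i)|^\nu$. So a large enough $C'$ gives $y_iU(x_i)>C_0T(x_i)^\nu$, and therefore $U+A\subset V_S$. By Equation 3, $\|U\|\lesssim h^\nu\|f_S\|+\sqrt k$.

More generally, $U+\alpha f_S+A\subset V_S^\alpha$. For symmetric $A$, the Cameron–Martin formula gives $\mathbb P[v+A]\ge e^{-\|v\|^2/2}\mathbb P[A]$. Thus, for all $\alpha\ge0$,

$$\ln\frac1{\mathbb P[V_S^\alpha]}\lesssim k+(h^\nu+\alpha)^2\|f_S\|^2.\tag{4}$$

At $\alpha=0$, Lemma 2 bounds the expectation of the right side by $O(k)$. Equation 1 then bounds the error by $O(k/n)=O(w)$.

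For the converse, take uniform inputs and $r\asymp n^{-1/(\sigma+d-1)}$. Place $\asymp r^{-(d-1)}$ disjoint bumps $\psi_a$ of radius $r$ in $[0,1]^{d-1}$. With independent uniform bits $\omega_a$, let

$$g(x)=\tanh\Big(x_d-\tfrac12-r^\sigma\sum_a\omega_a\psi_a(x_1,\dots,x_{d-1})\Big).$$

These tasks lie in $\mathcal C(\sigma,B)$ for large $B$. Each bit determines the labels on its own region, of volume $\asymp1/n$. With probability bounded below, that region contains no training point. In that case, any learner errs on half of it on average. Summing over regions gives error $\gtrsim r^{-(d-1)}/n\asymp n^{-\beta(\sigma)}$. □

### A.4 Error of typical solutions

**Lemma 4** (Very accurate functions are rare). *On a smooth task, for every $K\ge1$ there is $c>0$ such that $\mathbb P[\varepsilon_D(f)<cw]\le2e^{-Kk}$ for large $n$.*

*Proof.* The expected Lipschitz constant of $\tilde f$ is $\lesssim\sum_j2^{-j/2}\sqrt{j+1}<\infty$. By Anderson's inequality, it is also finite under $\mathbb P$. Gaussian concentration shows that $f$ is $\Lambda$-Lipschitz, with $\Lambda=C\sqrt{Kk}$, except with probability $e^{-Kk}$.

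Call a point of $\Gamma$ *low* if $|f|\le\delta h^\nu$ there. Consider a grid of $k$ points in $\Gamma$ with spacing $h$. By (T3), any vector $b$ of grid values has an interpolant of squared norm $\lesssim h^{-2\nu}|b|^2$. So the covariance of the grid values is $\succeq c'h^{2\nu}I$. Bounding Gaussian densities and taking a union bound over subsets gives, for small $\delta$,

$$\mathbb P[\text{at least }k/4\text{ grid points are low}]\le2^k(C\delta)^{k/4}.$$

If half of $\Gamma$ is low, then a uniformly shifted grid has at least $k/4$ low points with probability at least $1/3$. Fubini's theorem gives

$$\mathbb P[\text{at least half of }\Gamma\text{ is low}]\le3\cdot2^k(C\delta)^{k/4}\le e^{-Kk}$$

once $\delta=\delta(K)$ is small enough.

Outside the two exceptional events, $|f(z,0)|>\delta h^\nu$ on half of $\Gamma$. For each such $z$, the function $f(z,t)$ keeps its sign on $|t|\le\delta h^\nu/\Lambda$, so it misclassifies half of that segment. Hence $\varepsilon_D(f)\gtrsim\delta h^\nu/\sqrt{Kk}=\delta w/\sqrt K$. □

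*Proof of Theorem 2.* By Theorem 1 and Markov's inequality, $\mathbb P[V_S]\ge e^{-Kk/2}$ with probability at least $1-C/K$. On this event, Lemma 4 gives posterior probability at most $2e^{-Kk/2}$ to $\{\varepsilon_D(f)<cw\}$. Thus $\varepsilon_D(V_S)\gtrsim_Pw$.

Equation 1 transfers this lower bound to the log volume. Theorem 1 supplies both upper bounds. □

### A.5 Margin

**Lemma 5** (Leave-one-out errors). *For either kernel and any training set of distinct points labelled by $g$, the max-margin classifier makes $\lesssim\|f_S\|^{(d-1)/s}$ leave-one-out errors.*

*Proof.* Put $R=\|f_S\|$. The optimality conditions give weights $\lambda_j\ge0$, supported on points of margin exactly one, such that

$$\langle f_S,v\rangle=\sum_j\lambda_jy_jv(x_j)\ \text{ for all }v,\qquad\sum_j\lambda_j=R^2.$$

Suppose that the solution $f^{(i)}$ trained without point $i$ errs on that point. Let $v=f_S-f^{(i)}$. Then $v\ne0$, so $\lambda_i>0$.

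Since $f_S$ is feasible for the smaller problem, $\langle f^{(i)},v\rangle\ge0$ and hence $\|v\|^2\le\langle f_S,v\rangle$. Also $y_iv(x_i)\ge1$, while $y_jv(x_j)\le0$ whenever $j\ne i$ and $\lambda_j>0$. Dividing $v$ by $y_iv(x_i)$ gives a function $v_i$ with

$$y_iv_i(x_i)=1,\qquad\|v_i\|^2+\sum_{j\ne i}\lambda_j|v_i(x_j)|\le\lambda_i.\tag{5}$$

In particular $\lambda_i\gtrsim1$, because the kernel is bounded.

Fix a small constant $\delta$. For dyadic $r\le1$, let $I_r$ contain the leave-one-out errors with $\delta2^{-2\nu}<\lambda_ir^{2\nu}\le\delta$. These sets cover all such errors.

Suppose that $N$ points of $I_r$ lie in one dyadic cube of side $r$. Form the $N\times N$ matrix $M_{ij}=y_jv_i(x_j)$. By Equation 5, it has unit diagonal and absolute off-diagonal row sums at most $8$. So $\|M\|_F^2\le65N$.

The embedding $H^\tau\subset C^\nu$ places $v_i$ within $Cr^\nu\|v_i\|\le C\sqrt\delta$ of an affine function on the cube. Therefore $M$ is entrywise within $C\sqrt\delta$ of a matrix $M'$ of rank at most $d+1$, and

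$$N(1-C\sqrt\delta)\le\operatorname{tr}M'\le\sqrt{d+1}\,\|M'\|_F\le\sqrt{d+1}\,\big(\sqrt{65N}+C\sqrt\delta\,N\big).$$

For small $\delta$, this forces $N\lesssim1$.

By (T1), it follows that $\lesssim r^{-(d-1)}$ points of $I_r$ satisfy $|g|\le r$. By Equation 3, the training points with $|g|>r$ have total weight at most $\langle f_S,\varphi_r\rangle\lesssim Rr^{-s}$. Each point of $I_r$ has weight $\asymp r^{-2\nu}$, so

$$|I_r|\lesssim\min\big\{R^2r^{2\nu},\ r^{-(d-1)}+Rr^{2\nu-s}\big\}.$$

Use the first bound for $r\le R^{-1/s}$ and the second otherwise. Since $s>2\nu$, all three geometric sums are $\lesssim R^{(d-1)/s}$. □

**Lemma 6** (Margin forces errors). *There is $c_1>0$, depending only on $d$, with the following property. Fix either kernel, a smooth task and $K\ge1$. Then there is $c>0$ such that, with probability tending to one, every $f$ with $\|f\|\le K/w$ and margin at least one at all training points in $\{|g|\le h\}$ satisfies*

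$$\Pr\big[yf(x)\le-c_1\text{ and }|g(x)|\le h\big]\ge cw.$$

*Proof.* Tile $[0,1]^{d-1}\times[-h/2,h/2]$ by $k$ cubes of side $h$. For $\delta\le1$, say that a cube is *hit* if it contains a training point $(z_0,t_0)$ with $|t_0|\le\delta w$ and $z_0$ at least $h/4$ from its sides.

Each cube is hit with probability $\gtrsim\delta$. Replacing one training point changes the number of hits by at most two, and only with probability $\lesssim w$. The Efron–Stein inequality bounds the variance by $O(nw)=O(k)$. So $\gtrsim\delta k$ cubes are hit with probability tending to one.

Apply (T4), which gives $\sum_Qe_Q^2\lesssim h^{2\nu}K^2/w^2=K^2k$. The trace theorem gives $\int_{|t|\le h}|\nabla f|^2\lesssim h\|f\|^2$. By equivalence of norms on polynomials,

$$\sum_Q\sup_Q|\nabla P_Q|^2\lesssim h^{-d}\!\int_{|t|\le h}|\nabla f|^2+h^{-2}\sum_Qe_Q^2\lesssim K^2k/w^2.$$

Put $M=CK/\sqrt\delta$ with $C$ large. By Markov's inequality, $\gtrsim\delta k$ of the hit cubes satisfy $e_Q+w\sup_Q|\nabla P_Q|\le M$. In each of these cubes,

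$$|f(z,t)-f(z,0)|\le M|t|/w+M\sqrt{w/h}\qquad\text{for }|t|\le w.\tag{6}$$

Fix $\delta$ so that $M\delta\le1/4$. Since $w/h\to0$, Equation 6 gives $|f(z_0,0)|\ge1/2$ for large $n$.

The polynomial $z\mapsto P_Q(z,0)+E_Q(z_0,0)$ therefore has modulus at least $1/2$ at $z_0$. By scaling and compactness, there is $c_1=c_1(d)>0$ such that any such polynomial has modulus at least $3c_1$ on half of any ball centred at $z_0$. Take the ball of radius $\eta h$, where $\eta\le1/4$ and $M\sqrt\eta\le c_1$. By (T4), $|f(z,0)|\ge2c_1$ on half of that ball.

For these $z$ and large $n$, Equation 6 shows that $f(z,t)$ keeps its sign and has modulus at least $c_1$ when $|t|\le\eta'w$, where $\eta'=\min(1,c_1/2M)$. The label changes sign at $t=0$, and $|g|\le h$ on this segment. Summing over cubes gives probability $\gtrsim\delta k(\eta h)^{d-1}\eta'w$, which is a constant multiple of $w$. □

*Proof of Theorem 3.* By exchangeability, the expected error on $n$ points equals the expected fraction of leave-one-out errors on $n+1$ points. Since $(d-1)/s<2$, Lemmas 5 and 2 and Jensen's inequality bound this by

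$$Cn^{-1}\big(h^{-2s}\big)^{(d-1)/(2s)}=Ck/n\asymp w.$$

On a smooth task, Lemma 2 gives $\|f_S\|\le K/w$ with probability at least $1-C/K^2$. Lemma 6 then gives the lower bound. □

*Proof of Theorem 4.* Work on the event $\|f_S\|\le K/w$. Equation 4 gives, for all $\alpha\ge0$,

$$\mathbb P[V_S^\alpha]\ge\exp\big(-CK^2(h^\nu+\alpha)^2/w^2\big).$$

Put $K_0=\max(1,2C_0,4C_0/c_1)$. If $\alpha\le K_0h^\nu$, this volume is at least $e^{-C'K^2k}$. Lemma 4 then applies as in the proof of Theorem 2.

Now let $\alpha>K_0h^\nu$. Gaussian isoperimetry and Lemma 3 give

$$\mathbb P\big[f\notin A+\{u:\|u\|\le\rho\}\big]\le\exp\big(-(\rho-C\sqrt k)^2/2\big)\qquad\text{for }\rho\ge C\sqrt k.$$

Take $\rho=C''K\alpha/w$ with $C''$ large, and recall that $\sqrt k=h^\nu/w$. The right side is then at most $\mathbb P[V_S^\alpha]/2$. So at least half of $V_S^\alpha$ consists of functions $f=u+v$ with $\|u\|\le\rho$ and $|v|\le C_0h^\nu$ on $\{|g|\le h\}$.

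For each of these, $2u/\alpha$ satisfies the hypotheses of Lemma 6 with constant $2C''K$. On the set which that lemma provides,

$$yf\le-c_1\alpha/2+C_0h^\nu<0.$$

None of the constants or training set events depends on $\alpha$. □

### A.6 The label ray

Fix finitely many small disjoint boxes in the top quarter of the unit cube, so that the values of a polynomial of degree less than $\tau$ at any one point from each box bound its supremum on the cube, up to a constant. Such boxes are obtained by thickening a unisolvent set. Call a cube *good* if each of the corresponding rescaled boxes contains a training point.

*Proof of Theorem 5.* Wherever $yf_\circ\le0$, symmetry of $\zeta$ makes $f_\alpha$ err with probability at least $1/2$. This proves the first inequality.

For the lower bound, take a dyadic $r\asymp n^{-1/d}$. Tile $[0,1]^{d-1}\times[-r/2,r/2]$ by $N=r^{-(d-1)}$ cubes. In each cube, consider the slab where $0<t\le r/8$ and $z$ is at least $r/4$ from the sides. For $l\ge3$, say that a good cube has *type $l$* if this slab contains exactly one training point, whose height lies in $(2^{-l-1}r,2^{-l}r]$. The types are mutually exclusive.

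A cube has type $l$ with probability $\gtrsim2^{-l}$, uniformly in $l$. By Efron–Stein, the number of such cubes has variance $O(nr)=O(N)$. So for any fixed $l_0$, with probability tending to one, there are $\gtrsim2^{-l}N$ cubes of each type $3\le l\le l_0$.

By Lemma 2, $\|f_\circ\|\le Kr^{-s}$ with probability at least $1-C/K^2$. On this event, (T4) gives

$$\sum_Q(1+e_Q)^2\lesssim K^2N.\tag{7}$$

Since $|f_\circ|=1$ at training points, a good cube has $\sup_Q|P_Q|\lesssim1+e_Q$. Within that cube, it follows that

$$|f_\circ(x)-f_\circ(x')|\lesssim(1+e_Q)\sqrt{|x-x'|/r}.$$

Suppose that $Q$ has type $l$ and $(1+e_Q)^2\le c_22^l$, for a small constant $c_2$. Then $f_\circ>0$ on the ball of radius $2^{1-l}r$ around the slab's training point. That ball contains volume $\gtrsim(2^{-l}r)^d$ of the negative class.

If at least half the cubes of every type $3\le l\le l_0$ violated this condition, the sum in Equation 7 would be $\gtrsim(l_0-2)N$. This is impossible when $l_0$ is a large multiple of $K^2$. Hence, for some $l\le l_0$,

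$$\varepsilon_D(f_\circ)\gtrsim2^{-l}N(2^{-l}r)^d\ge2^{-l_0(d+1)}r.$$

For the upper bound, let $F$ be the interpolant of Lemma 2 and put $u=f_\circ-F$. Then $u$ vanishes at the training points and $\|u\|\le2\|F\|$. Tile $\Omega$ by cubes of side $\rho$, a large multiple of $(\ln n/n)^{1/d}$. With probability at least $1-1/n$, all of them are good.

On that event, applying (T4) to $u$ gives $\sup_Q|u|\lesssim e_Q$. So $\{|u|\ge1\}$ has volume $\lesssim\rho^{d+2\nu}\|F\|^2$. Outside this set and $\{|g|\le Cr\}$, the function $f_\circ$ has the correct sign. Therefore

$$\mathbb E\,\varepsilon_D(f_\circ)\lesssim r+\frac1n+\rho^{d+2\nu}r^{-2s}\lesssim n^{-1/d}\ln^2n.\qquad\square$$
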